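# On the posterior under a linear SDE prior: a proof by covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Zanten (2009) showed by a change of measure that in fixed design Gaussian regression, a prior defined by a linear stochastic differential equation yields a posterior of the same kind, with explicit coefficients. We give a short proof of this theorem in its full generality. It rests on one covariance identity and on the fact that uncorrelated, jointly Gaussian variables are independent. We also give short proofs of the accompanying asymptotic results and remove their restriction on the prior drift.

## 1 Introduction

Suppose that an unknown function $\theta\in C[0,1]$ is observed with noise at points $0\le t_1<\dots<t_n\le 1$,
$$X_i=\theta(t_i)+\varepsilon_i,$$
the errors $\varepsilon_i$ being independent $N(0,\sigma^2)$ variables, $\sigma>0$. If $\theta$ is given a prior $\Pi$ and $X=(X_1,\dots,X_n)$ takes the value $x$, the posterior is
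$$\Pi(B\mid x)=\frac{\int_B L_x\,d\Pi}{\int L_x\,d\Pi},\qquad L_x(\theta)=\exp\Big(-\frac1{2\sigma^2}\sum_{i=1}^n(x_i-\theta(t_i))^2\Big).\tag{1.1}$$

The main theorem of Van Zanten (2009), Theorem 3.1 there, concerns the case that $\Pi$ is the law of the solution of a linear stochastic differential equation (SDE). It says that the posterior is described by another linear SDE, whose drift and initial law are given by a backward recursion. The original proof computes the density process of the posterior relative to the prior from the Markov property and a lemma on Gaussian integrals. It then applies Itô's formula and Girsanov's theorem.

Closely related results appear in the literature on smoothing. The recursion is the backward information filter of Mayne (1966) and Fraser and Potter (1969). In discrete time it yields the posterior transition densities through Bayes' rule, see Tronarp (2025). For discretely observed diffusions, Van der Meulen and Schauer (2017) start from a theorem on enlargement of filtrations and compute the extra drift in the linear case by backward differential equations. For continuous observations, Eklund, Lang and Schauer (2025) use a change of measure and martingale representation, and Kurisaki (2026) combines Girsanov's theorem with Itô's formula and a Riccati equation. These arguments have two stages: one computes the likelihood of the future observations, or its quadratic part, and the other converts it into dynamics.

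The proof in this paper needs neither stage. We rewrite the prior SDE so that it has the claimed posterior drift, which defines a new driving process $U$. A backward induction of a few lines shows that $U$ is uncorrelated with the data, and the theorem follows because everything is jointly Gaussian. No Gaussian integral is evaluated, no Riccati differential equation appears, and no change of measure or martingale theory is used. From stochastic calculus we need only Wiener integrals and the solution formula for a linear SDE, which already enter the definition of the prior.

The general idea of subtracting a drift from a Brownian motion to make it independent of given variables is classical, see Itô (1978) and Chaleyat-Maurel and Jeulin (1985). In linear smoothing, the work closest in spirit is that of Weinert and Desai (1981), who construct variables orthogonal to the observations, and of Bello, Willsky, Levy and Castañon (1986), who derive Markov models for the smoothing error. Our contribution is the observation that the required orthogonality can be read off directly from the recursion (Lemma 3.2), and that this single identity delivers both the drift and the initial law.

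Section 2 describes the priors and Section 3 contains the theorem and its proof. In Section 4, which is not needed for that proof, we recover the asymptotic results of Van Zanten (2009) without the condition $a<\tau^2/\sigma^2$ imposed there.

## 2 Linear SDE priors

### 2.1 Definition

Let $W$ be a standard Brownian motion and let $\xi\sim N(\mu,\rho^2)$, with $\rho\ge0$, be independent of $W$. Let $a$, $b$ and $\tau>0$ be measurable and locally bounded on $[0,1)$. The equation
$$dY(t)=(a(t)Y(t)+b(t))\,dt+\tau(t)\,dW(t),\qquad Y(0)=\xi,\tag{2.1}$$
has a unique solution on $[0,1)$. For $s\le t$ it satisfies
$$Y(t)=p(s,t)Y(s)+q(s,t)+I(s,t),\qquad I(s,t)=\int_s^tp(u,t)\tau(u)\,dW(u),\tag{2.2}$$
where
$$p(s,t)=e^{\int_s^ta(u)\,du},\qquad q(s,t)=\int_s^tp(u,t)b(u)\,du$$
(Karatzas and Shreve (1991), Section 5.6). We write
$$v(s,t)=\operatorname{Var}I(s,t)=\int_s^tp^2(u,t)\tau^2(u)\,du.$$

As in Van Zanten (2009), the coefficients may be unbounded near $1$, but $p(0,t)$, $q(0,t)$ and $v(0,t)$ have finite limits as $t\uparrow1$, and $Y(t)$ has an almost sure limit $Y(1)$. We call such parameters *admissible*, and denote the law of $Y$ on $C[0,1]$ by $\Pi(\mu,\rho,a,b,\tau)$. Examples are Brownian motion with drift, the Ornstein-Uhlenbeck process and the Brownian bridge. Being Gaussian with continuous paths, $Y$ is also continuous in $L^2$ on $[0,1]$.

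### 2.2 The right endpoint

For $s<1$ we define $p(s,1)$, $q(s,1)$ and $v(s,1)$ as limits. Then (2.2) and the identity $v=\operatorname{Var}I$ remain true for $t=1$. If $p(0,1)>0$, this follows by letting $t\uparrow1$. If $p(0,1)=0$, then $p(s,1)=0$ for every $s<1$, so by (2.2) the limit $Y(1)$ is independent of $(\xi,W|_{[0,s]})$ for every $s<1$. It is therefore independent of itself, hence constant, and (2.2) holds with $I(s,1)=0$ and $v(s,1)=0$.

We put $p(1,1)=1$ and $q(1,1)=v(1,1)=0$. Then $p(s,t)p(t,u)=p(s,u)$ whenever $s\le t\le u\le1$. Finally, we set
$$p(s,t)=0\qquad\text{for } s>t.$$

## 3 The posterior SDE

### 3.1 Statistical setting

Take the errors $\varepsilon_i$ independent of $(\xi,W)$ and put $X_i=Y(t_i)+\varepsilon_i$. By Bayes' rule, (1.1) with $\Pi=\Pi(\mu,\rho,a,b,\tau)$ is a version of the conditional law of $Y$ given $X=x$. The variables used below are all affine in $(\xi,W,\varepsilon)$, so they are jointly Gaussian. By (2.2),
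$$X_i=p(0,t_i)\xi+q(0,t_i)+\int_0^1p(u,t_i)\tau(u)\,dW(u)+\varepsilon_i.\tag{3.1}$$

### 3.2 Characterization of the posterior

Set $t_0=0$, $\alpha_n=X_n/\sigma^2$ and $\beta_n=1/\sigma^2$. For $j=n,\dots,1$, with $p,q,v$ evaluated at $(t_{j-1},t_j)$, define
$$\alpha_{j-1}=\frac{X_{j-1}}{\sigma^2}1_{j\ge2}+\frac{p(\alpha_j-\beta_jq)}{1+\beta_jv},\qquad \beta_{j-1}=\frac1{\sigma^2}1_{j\ge2}+\frac{\beta_jp^2}{1+\beta_jv}.\tag{3.2}$$
For $t_{j-1}<t\le t_j$, with $p,q,v$ evaluated at $(t,t_j)$, define
$$\alpha(t)=\frac{p(\alpha_j-\beta_jq)}{1+\beta_jv},\qquad\beta(t)=\frac{\beta_jp^2}{1+\beta_jv}.\tag{3.3}$$
Let $\alpha(0)=\alpha_0$, $\beta(0)=\beta_0$, and $\alpha(t)=\beta(t)=0$ for $t>t_n$. The function $\beta$ is deterministic and nonnegative, and $\alpha$ is affine in $X$.

If $t_1=0$, then (3.2) gives $\alpha_0=\alpha_1$ and $\beta_0=\beta_1$. So we always have $\alpha(t_j)=\alpha_j$ and $\beta(t_j)=\beta_j$, and the cases $t_1>0$ and $t_1=0$ of the original theorem can be stated together.

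**Theorem 3.1** (Van Zanten (2009))**.** *For every value of the data, the prior $\Pi(\mu,\rho,a,b,\tau)$ has posterior $\Pi(\bar\mu,\bar\rho,\bar a,\bar b,\tau)$, with the admissible parameters*
$$\bar\mu=\frac{\mu+\alpha_0\rho^2}{1+\beta_0\rho^2},\qquad\bar\rho^2=\frac{\rho^2}{1+\beta_0\rho^2},\qquad\bar a=a-\tau^2\beta,\qquad\bar b=b+\tau^2\alpha.$$

*Proof.* Put $S(t)=\alpha(t)-\beta(t)Y(t)$ and define, for $t<1$,
$$U(t)=W(t)-\int_0^t\tau(u)S(u)\,du,\qquad R_0=\xi-\bar\mu=\frac{\xi-\mu-\rho^2S(0)}{1+\beta_0\rho^2}.$$
With these definitions, (2.1) reads
$$dY(t)=(\bar a(t)Y(t)+\bar b(t))\,dt+\tau(t)\,dU(t),\qquad Y(0)=\bar\mu+R_0.\tag{3.4}$$
We show that $X$, $R_0$ and $U$ are independent, that $R_0\sim N(0,\bar\rho^2)$, and that $U$ is a Brownian motion.

By Lemma 3.2 below, $S(t)$ is centered, is independent of $(\xi,W|_{[0,t]})$, and satisfies $\operatorname{Cov}(S(t),X_i)=p(t,t_i)$. By (3.1),
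$$\operatorname{Cov}(\xi,X_i)=\rho^2p(0,t_i),\qquad\operatorname{Cov}(W(t),X_i)=\int_0^t\tau(u)p(u,t_i)\,du.$$
Subtracting, we find that the centered variables $R_0$ and $U(t)$ are uncorrelated with $X$. In particular $R_0$ is independent of $X$, and hence of $\bar\mu$, so that $\operatorname{Var}R_0=\operatorname{Cov}(R_0,\xi)=\bar\rho^2$.

For $s<t<1$ the increment $U(t)-U(s)$ is uncorrelated with $\xi$ and $W|_{[0,s]}$ as well as with $X$. It is therefore independent of the triple $(X,\xi,W|_{[0,s]})$, which determines $R_0$ and $U|_{[0,s]}$. Thus $U$ has independent increments and is independent of $(X,R_0)$. Since $\tau S$ is bounded in $L^2$ on $[0,t]$, an increment of $U$ over a subinterval of length $h$ has standard deviation $\sqrt h+O(h)$. Cutting $[0,t]$ into $m$ equal parts gives $\operatorname{Var}U(t)=t+O(m^{-1/2})$, so $\operatorname{Var}U(t)=t$ and $U$ is a Brownian motion.

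By linearity, (3.4) gives $Y=\hat\theta_X+R$ on $[0,1)$. Here $\hat\theta_x$ solves $\theta'=\bar a\theta+\bar b$, $\theta(0)=\bar\mu$, with the coefficients computed from the data value $x$, and
$$dR(t)=\bar a(t)R(t)\,dt+\tau(t)\,dU(t),\qquad R(0)=R_0.\tag{3.5}$$
As $\bar a$ is deterministic, $R$ is independent of $X$. So given $X=x$, the process $Y$ has the law of $\hat\theta_x+R$, which solves the SDE with parameters $(\bar\mu,\bar\rho,\bar a,\bar b,\tau)$.

It remains to include the point $t=1$ and to pass from almost every $x$ to every $x$. Since $\hat\theta_x(t)$ is affine in $x$, and $R(t)$ is centered and independent of $X$,
$$\hat\theta_x(t)=\mathbb EY(t)+\operatorname{Cov}(Y(t),X)\operatorname{Cov}(X)^{-1}(x-\mathbb EX).$$
Hence $\hat\theta_x$ and $R=Y-\hat\theta_X$ extend continuously to $[0,1]$. Let $\bar p,\bar q,\bar v$ be the posterior versions of $p,q,v$ at $(0,t)$. They converge as $t\uparrow1$, because
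$$\bar p=p(0,t)e^{-\int_0^t\tau^2\beta\,du},\qquad \bar q=\hat\theta_x(t)-\bar p\bar\mu,\qquad \bar v=\operatorname{Var}R(t)-\bar p^2\bar\rho^2 .$$
So the posterior parameters are admissible. Finally, the law of $\hat\theta_x+R$ and the law (1.1) are both weakly continuous in $x$. They agree for Lebesgue almost every $x$, since $X$ has a positive density, and so they agree for every $x$. $\square$

**Lemma 3.2.** *For $t\in[0,1]$, the variable $S(t)=\alpha(t)-\beta(t)Y(t)$ is centered and independent of $(\xi,W|_{[0,t]})$, and*
$$\operatorname{Cov}(S(t),X_i)=p(t,t_i),\qquad i=1,\dots,n.\tag{3.6}$$

*Proof.* Let $e(t)=\varepsilon_k/\sigma^2$ if $t=t_k$ for some $k\ge1$, and $e(t)=0$ otherwise. For $t\ge t_n$ we have $S(t)=e(t)$. For $t_{j-1}\le t<t_j$, the definitions (3.2)–(3.3) and the identity $p(t,t_j)Y(t)+q(t,t_j)=Y(t_j)-I(t,t_j)$ give
$$S(t)=e(t)+p(t,t_j)\,\frac{S(t_j)+\beta_jI(t,t_j)}{1+\beta_jv(t,t_j)}.\tag{3.7}$$
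By backward induction, $S(t)-e(t)$ is a Wiener integral over $[t,1]$ plus a linear combination of the $\varepsilon_k$ with $t_k>t$. This proves the first assertion. It also proves (3.6) for $t_i\le t$, where the covariance is $\operatorname{Cov}(e(t),X_i)=1_{t=t_i}$.

For $t_{j-1}\le t<t_j\le t_i$, (3.1) gives $\operatorname{Cov}(I(t,t_j),X_i)=v(t,t_j)p(t_j,t_i)$. So if (3.6) holds at $t_j$, then (3.7) yields
$$\operatorname{Cov}(S(t),X_i)=p(t,t_j)\,\frac{p(t_j,t_i)+\beta_jv(t,t_j)p(t_j,t_i)}{1+\beta_jv(t,t_j)}=p(t,t_i).$$
Induction over $j=i,i-1,\dots,1$ completes the proof. $\square$

The lemma has a statistical explanation, which the proof does not use. The variable $S(t)$ is the score of the observations made from time $t$ onwards, with $Y(t)$ in the role of the parameter. Then (3.6) is the identity familiar from the Cramér-Rao inequality: the covariance of the score with a statistic is the derivative of the mean of that statistic. This is the only way in which the likelihood matters for the theorem, and it can be checked without computing the likelihood.

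## 4 Asymptotic results

### 4.1 The posterior covariance

From now on $t_j=j/n$, and $a,b\in\mathbb R$ and $\tau>0$ are arbitrary constants. Under the posterior, the deviation $\theta-\hat\theta$ from the posterior mean has the law of the process $R$ in (3.5), whatever the data. Let $r$ be its covariance function and put $\lambda=\tau\sqrt n/\sigma$. The next result sharpens Theorem 4.1 of Van Zanten (2009).

**Theorem 4.1.** *Fix $\delta\in(0,1/2)$. As $n\to\infty$, uniformly in $s,t\in[\delta,1-\delta]$,*
$$\sqrt n\,r(s,t)=\Big(\frac{\sigma\tau}2+O(n^{-1/2})\Big)e^{-(\lambda+O(1))|t-s|}.$$
*In particular, for $s,t\in(0,1)$, $\sqrt n\,r(s,t)$ tends to $\sigma\tau/2$ if $s=t$ and to $0$ otherwise.*

*Proof.* Formula (2.2) applied to (3.5) gives, for $s\le t$,
$$r(s,t)=e^{\int_s^t\bar a}\,r(s,s),\qquad r(s,s)=\bar\rho^2e^{2\int_0^s\bar a}+\tau^2\int_0^se^{2\int_u^s\bar a}\,du.$$
By Lemma 4.2 below, $|\bar a+\lambda|\le C$ on $[0,1-\delta]$, with $C$ independent of $n$. Since $\bar\rho\le\rho$ and $s\ge\delta$, the first term of $r(s,s)$ is exponentially small in $\lambda$. Up to an error of the same kind, the second lies between $\tau^2/(2\lambda+2C)$ and $\tau^2/(2\lambda-2C)$. Hence $r(s,s)=\tau^2/(2\lambda)+O(1/n)$. $\square$

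**Lemma 4.2.** *For every $T<1$ we have $\sup_{t\le T}|\bar a(t)+\lambda|=O(1)$.*

*Proof.* For $1\le j<n$ we have $\beta_j=f(\beta_{j+1})$, where
$$f(y)=\frac1{\sigma^2}+\frac{p_n^2y}{1+v_ny},\qquad p_n=e^{a/n},\qquad v_n=v(0,1/n)=\frac{\tau^2}n+O(n^{-2}).$$
Let $z=\sqrt n/(\sigma\tau)$. Then $v_nz\sim\tau/(\sigma\sqrt n)$ and $v_nz^2=\sigma^{-2}+O(1/n)$, so
$$f(z)-z=\frac1{\sigma^2}+\frac{(p_n^2-1)z-v_nz^2}{1+v_nz}=O(n^{-1/2}).$$
Moreover, with $c=\tau/(2\sigma)$, for large $n$ and all $y\ge0$,
$$|f(y)-f(z)|=\frac{p_n^2|y-z|}{(1+v_ny)(1+v_nz)}\le\Big(1-\frac c{\sqrt n}\Big)|y-z|.$$
Iterating and summing a geometric series, we obtain
$$|\beta_j-z|\le e^{-c(n-j)/\sqrt n}|\beta_n-z|+O(1)=O(1),$$
uniformly in $1\le j\le nT+1$. By (3.3), and by (3.2) for $t=0$, it follows that $\beta(t)=(z+O(1))(1+O(n^{-1/2}))=z+O(1)$ on $[0,T]$. Since $\bar a=a-\tau^2\beta$ and $\tau^2z=\lambda$, this proves the lemma. $\square$

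### 4.2 Credible regions in $L^p$

The remaining limit theorems of Van Zanten (2009), Theorems 4.5 and 4.7 there, were proved with Itô's formula and martingale limit theory. They also follow directly from Theorem 4.1. In this subsection $p$ denotes an exponent, $N,N_1,N_2,\dots$ are independent standard normal variables, $c_p=\mathbb E|N|^p$, and $Z_n=n^{1/4}(\theta-\hat\theta)$. All limits are under the posterior.

**Theorem 4.3.** *For $0<s<t<1$ and every real $p\ge1$,*
$$\int_s^t|Z_n(u)|^p\,du\to c_p(t-s)\Big(\frac{\sigma\tau}2\Big)^{p/2}$$
*in mean square. Moreover, $\sup_{[s,t]}|Z_n|\to\infty$ in probability.*

*Proof.* Call the integral $J_n$ and the claimed limit $\ell$. By Theorem 4.1 the variances of $Z_n$ are uniformly bounded on $[s,t]$, and for $u\ne w$ the covariance matrix of $(Z_n(u),Z_n(w))$ tends to $\sigma\tau/2$ times the identity. Absolute moments of a centered Gaussian vector are continuous in its covariance matrix. Bounded convergence therefore gives $\mathbb EJ_n\to\ell$ and $\mathbb EJ_n^2\to\ell^2$, which proves the first claim. The second follows because $\sup_{[s,t]}|Z_n|\ge(J_n/(t-s))^{1/p}$ for every $p$, and $c_p^{1/p}\to\infty$ as $p\to\infty$. $\square$

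For the fluctuations when $p=2$ we use an eigenvalue expansion, as Cox (1993) did for smoother priors.

**Theorem 4.4.** *For $0<s<t<1$,*
$$n^{1/4}\Big(\int_s^tZ_n^2(u)\,du-(t-s)\frac{\sigma\tau}2\Big)\Rightarrow N\Big(0,(t-s)\frac{\sigma^3\tau}2\Big).$$

*Proof.* By the Karhunen-Loève expansion the integral has the law of $\sum_i\kappa_iN_i^2$, where the $\kappa_i\ge0$ are the eigenvalues of the continuous kernel $k=\sqrt n\,r$ on $L^2[s,t]$. Theorem 4.1 gives
$$\sum_i\kappa_i=\int_s^tk(u,u)\,du=(t-s)\frac{\sigma\tau}2+O(n^{-1/2}),$$
$$\sum_i\kappa_i^2=\int_s^t\!\!\int_s^tk^2(u,w)\,du\,dw\sim\Big(\frac{\sigma\tau}2\Big)^2\frac{t-s}\lambda,$$
$$\max_i\kappa_i\le\sup_{u\in[s,t]}\int_s^t|k(u,w)|\,dw=O(n^{-1/2}).$$
Put $\gamma_i=n^{1/4}\kappa_i$. Up to a deterministic $o(1)$ term, the variable in the theorem is distributed as $Q_n=\sum_i\gamma_i(N_i^2-1)$. Since $\max_i\gamma_i\to0$, we have for each real $y$ and large $n$
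$$\log\mathbb Ee^{yQ_n}=\sum_i\Big(-y\gamma_i-\tfrac12\log(1-2y\gamma_i)\Big)=(1+o(1))\,y^2\sum_i\gamma_i^2\to\frac{y^2}2\,(t-s)\frac{\sigma^3\tau}2.$$
Convergence of the moment generating functions implies the assertion. $\square$

Taking square roots, the delta method gives
$$n^{1/2}\Big(\|\theta-\hat\theta\|_{L^2[s,t]}-n^{-1/4}\sqrt{(t-s)\sigma\tau/2}\Big)\Rightarrow N(0,\sigma^2/4).$$
The credible annuli of Van Zanten (2009), with radius of order $n^{-1/4}$ and width of order $n^{-1/2}$, are therefore valid for every $a\in\mathbb R$.
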